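# Matching Residuals: An Elementary Proof of the Start-Time Theorem for Coupled Editing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An editor that reuses the noise of its source must still produce a correct sample for the target prompt. The main theorem of Jiang et al. (UltraEdit, Prop. 1) says that their coupled editor samples the target posterior at its noisy starting state, and that delaying the start cannot make a structural change more likely. Their proof rests on diffusion time reversal and on assumed well-posedness of the reverse equations. We give a self-contained proof without stochastic calculus. After a rescaling, the editor equates two residual paths. One ordinary derivative shows that the law of a residual does not depend on the prompt, and Grönwall's inequality shows that a residual determines its path. The argument covers arbitrary source and target distributions and needs none of the original regularity assumptions.

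## 1. Introduction

Text-guided editing turns a source image into one that fits a new prompt. A coupled editor first noises the source along a forward path. It then denoises a second copy under the target prompt, adding to it whatever part of the source path the source model fails to predict.

Jiang et al. [1] identify the output law of this editor and deduce how it depends on the start time. Their statement concerns only Gaussian posteriors. Their proof, however, passes through the time-reversal theorem, and it assumes weak uniqueness, non-explosion, and an adapted solution with a limit at the clean endpoint. It is natural to ask: *Can the output law be found with conditional expectations and ordinary calculus alone?*

We show that it can. The main step deforms a Brownian motion into the residual of a noisy path. The velocity of this deformation is a prediction error, whose conditional mean is zero, so the law never changes. We state the results in Sec. 4 and prove them in full in Supps. A and B.

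## 2. Related Work

CycleDiffusion [2] and Sync-SDE [3] share noise between source and target sampling. The proof in [1] follows Sync-SDE in using Anderson's time reversal [4].

Stochastic localization [5] offers a second route. El Alaoui and Montanari [6] and Klartag and Putterman [7, Sec. 4] describe it through the observation process $sX+B_s$. Montanari [8] and Roy et al. [9] relate this process to diffusion and flow models by a change of variables, which we also use. Alberts et al. [10] couple two localizations through shared noise. This route rests on the innovations theorem of filtering ([11]; [12, Thm. 7.12]), usually proved with Itô's formula or Lévy's characterization (see, e.g., [13, Prop. 5.1.1]). Reeves and Pfister [14] avoid stochastic calculus, but their result is an error bound for a discrete sampler with independent noise.

For an exact posterior sampler, Biroli et al. [15] compute class-change probabilities. Middleton et al. [16, Sec. 2.3] express them through second moments of the class posterior and obtain monotonicity in the noise level. Our identity (10) is a two-class form of theirs.

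Our Lemma 2 is a case of the innovations theorem, so its statement is classical. Our contribution is its short proof and the resulting elementary treatment of the editor. That proof combines Lindeberg's replacement idea [17] with the principle behind rectified flow [18] that only the conditional mean of a velocity moves a law. We do not know an earlier source for it. Deducing uniqueness in law from pathwise uniqueness is the Yamada–Watanabe principle [19], which here reduces to inverting a map.

## 3. Preliminaries

**Exact models.** Let $p_{\rm src}$ and $p_{\rm tar}$ be probability laws on $\mathbb R^d$, and let $c\in\{\mathrm{src},\mathrm{tar}\}$. For $0<t<1$, let $p_{c,t}$ be the density of $z_t=(1-t)x+t\varepsilon$, where $x\sim p_c$ and $\varepsilon\sim\mathcal N(0,I)$ are independent. Bayes' rule gives

$$
p_c(dx\mid z_t=z)\propto e^{\,w_t z\cdot x-\rho_t|x|^2/2}\,p_c(dx),
\qquad w_t=\frac{1-t}{t^2},\qquad \rho_t=\frac{(1-t)^2}{t^2}.
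\tag{1}
$$

An exact model returns the mean $\hat x(z,t,c)$ of this posterior.

**Forward path.** The source path is the continuous process that starts at $Z_0^{\rm src}=X^{\rm src}\sim p_{\rm src}$ and has transitions

$$
Z_t^{\rm src}=kZ_{t'}^{\rm src}+\sqrt{t^2-k^2t'^2}\;\varepsilon,
\qquad k=\frac{1-t}{1-t'},\qquad 0\le t'<t<1,
\tag{2}
$$

where $\varepsilon\sim\mathcal N(0,I)$ is independent of the path up to time $t'$.

**Coupled editing.** Fix a start time $0<\tau<1$. In integrated form, the continuous-time editor of [1] is a continuous path $Z^{\rm tar}$ on $(0,\tau]$ satisfying

$$
Z_t^{\rm tar}-\int_t^\tau f_{\rm tar}(Z_r^{\rm tar},r)\,dr
=Z_t^{\rm src}-\int_t^\tau f_{\rm src}(Z_r^{\rm src},r)\,dr,
\tag{3}
$$

where

$$
f_c(z,t)=\frac{2\hat x(z,t,c)}{t}-\frac{(2-t)z}{t(1-t)}.
$$

Its output is $X^{\rm tar}=\lim_{t\downarrow0}Z_t^{\rm tar}$.

**Structural change.** Suppose that $p_{\rm tar}=\pi_{\rm old}p_{\rm src}+\pi_{\rm new}p_{\rm new}$, with positive weights summing to one. Label the old component $C=0$ and the new one $C=1$. As in [1], $P_{\rm reach}(\tau)$ is the probability that a label drawn from $p_{\rm tar}(C\mid x=X^{\rm tar})$ equals $1$.

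## 4. Analyzing the Coupled Editor

> **Question:** Why does noise extracted under the source prompt produce a correct sample under the target prompt?

**Removing the schedule.** We measure time by the gain in signal-to-noise ratio and rescale both copies:

$$
s=\rho_t-\rho_\tau\in[0,\infty),\qquad Y_s^c=w_tZ_t^c.
$$

In these variables the posterior (1) is

$$
q^c_{s,y}(dx)\propto e^{\,y\cdot x-(s+\rho_\tau)|x|^2/2}\,p_c(dx).
\tag{4}
$$

Write $M_c(s,y)$ for its mean, so that $\hat x(Z_t^c,t,c)=M_c(s,Y_s^c)$. Since $\rho_\tau>0$, the Gaussian factor gives $q^c_{s,y}$ moments of all orders and permits differentiation under the integral. Thus $M_c$ is smooth for every $p_c$. Define the *residual* of a continuous path $y$ by

$$
\Psi_c(y)_s=y_s-\int_0^sM_c(r,y_r)\,dr.
$$

Call a process $Y$ a *$c$-path* if

$$
Y_s=Y_0+sX+B_s,\qquad \mathrm{Law}(X\mid Y_0)=q^c_{0,Y_0},
$$

where $B$ is a standard Brownian motion independent of $(Y_0,X)$. The law of $Y_0$ is arbitrary.

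**Lemma 1 (Editing matches residuals).** *The process $Y^{\rm src}$ is a $\mathrm{src}$-path, and (3) is equivalent to*

$$
\Psi_{\rm tar}(Y^{\rm tar})=\Psi_{\rm src}(Y^{\rm src}).
\tag{5}
$$

This is a change of variables, carried out in Supp. A.1.

**What the residual retains.** The law of a residual depends only on the law of the starting point.

**Lemma 2 (The residual forgets the prompt).** *For every $c$-path $Y$, the processes $\Psi_c(Y)$ and $Y_0+B$ have the same law.*

Supp. A.2 contains the proof.

**From residuals to the output.** By the two lemmas, the residual of the target copy is distributed like that of a $\mathrm{tar}$-path with the same initial law. A residual determines its path, so the target copy is distributed like that $\mathrm{tar}$-path. This gives [1, Prop. 1] in the following stronger form.

**Proposition 1 (Effect of start time).** *Let $p_{\rm src}$ and $p_{\rm tar}$ be any probability laws on $\mathbb R^d$, with exact models. Let $X^{\rm src}\sim p_{\rm src}$ and $0<\tau<1$.*

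*(i) Almost surely, (3) has exactly one continuous solution and the limit $X^{\rm tar}$ exists. Moreover,*

$$
\mathrm{Law}(X^{\rm tar}\mid Z_\tau^{\rm src})=p_{\rm tar}(\,\cdot\mid z_\tau=Z_\tau^{\rm src}).
$$

*(ii) If $p_{\rm tar}=\pi_{\rm old}p_{\rm src}+\pi_{\rm new}p_{\rm new}$, then $P_{\rm reach}$ is nondecreasing in $\tau$ and tends to $\pi_{\rm new}$ as $\tau\uparrow1$. If also $p_{\rm src}=\mathcal N(m_{\rm old},\Sigma)$ and $p_{\rm new}=\mathcal N(m_{\rm old}+m,\Sigma)$, then*

$$
P_{\rm reach}(\tau)=\mathbb E[\mathrm{sig}(L)],\qquad L\sim\mathcal N(\ell-\lambda/2,\lambda),
\tag{6}
$$

*where $\mathrm{sig}(u)=1/(1+e^{-u})$, $\ell=\log(\pi_{\rm new}/\pi_{\rm old})$, and*

$$
\lambda=(1-\tau)^2\,m^\top\big((1-\tau)^2\Sigma+\tau^2I\big)^{-1}m.
$$

We prove both parts in Supp. B.

> **Takeaways:**
> - On paths, the editor is the map $\Psi_{\rm tar}^{-1}\circ\Psi_{\rm src}$.
> - For either prompt, the residual is a Brownian motion from the starting state.
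> - The chance of a structural change is proportional to the least mean squared error in predicting the label at the start.

## 5. Analysis

**Comparison of proofs.** Table 1 compares our proof with that of [1]. It also includes the shortest alternative we know, which is to rescale and then invoke the localization equation [8, Sec. 1.3]. We keep the outline of that route and replace its one substantial input by the identity (9). The proof uses no stochastic integral, quadratic variation, martingale theorem, change of measure, or Fokker–Planck equation.

| Step | Jiang et al. [1] | Localization route | This paper |
|---|---|---|---|
| Law of the residual | Tweedie's formula and time reversal | Innovations theorem, via Itô or Lévy | Fundamental theorem of calculus |
| Law of the target copy | Weak uniqueness, assumed | Uniqueness for an SDE | Injectivity of $\Psi_{\rm tar}$ |
| Existence of the target copy | Assumed | Strong solution of an SDE | Follows with its law |
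| Monotonicity | Likelihood ratios and Jensen's inequality | Not addressed | Least squares |

*Table 1. Tools used at each step.*

**The pure-noise limit.** By (i), the output law and $p_{\rm tar}$ are the images of $p_{{\rm src},\tau}$ and $p_{{\rm tar},\tau}$ under the same kernel. Supp. B.2 shows that the $L^1$ distance between these two densities tends to zero as $\tau\uparrow1$. The output law therefore converges to $p_{\rm tar}$ in total variation. This recovers the transport guarantee in the supplement of [1], without its moment assumption.

## 6. Conclusion and limitations

The start-time theorem follows from two properties of the residual: its law does not depend on the prompt, and it determines the path. Both have short elementary proofs for arbitrary data distributions. Like the original theorem, ours concerns exact models, continuous time, a common start time, and a source drawn from $p_{\rm src}$. It makes no claim about guidance, adaptive regions, or the output law for one fixed source image.

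---

# Supplementary Material

## A. Proofs for Sec. 4

**Notation.** We write $a\wedge b=\min(a,b)$, and $\overset{d}{=}$ for equality in law. Paths lie in $C([0,\infty),\mathbb R^d)$, with uniform convergence on bounded intervals. This space is complete and separable, so each probability law on it is carried by a countable union of compact sets. We use this fact only for measurability.

### A.1 Editing matches residuals

*Proof of Lemma 1.* By (2), $N_t=Z_t^{\rm src}-(1-t)X^{\rm src}$ is a continuous centered Gaussian process independent of $X^{\rm src}$. For $0<t'\le t<1$,

$$
\mathrm{Cov}(w_tN_t,\,w_{t'}N_{t'})=w_tw_{t'}\,k\,t'^2I=\rho_tI=(\rho_t\wedge\rho_{t'})I.
$$

Hence $B_s=w_tN_t-w_\tau N_\tau$ is a standard Brownian motion independent of $(X^{\rm src},N_\tau)$. Since $(1-t)w_t=\rho_t$, we have $Y_s^{\rm src}=Y_0^{\rm src}+sX^{\rm src}+B_s$. By (1), this is a $\mathrm{src}$-path.

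Put $D_t=Z_t^{\rm tar}-Z_t^{\rm src}$ and $\Delta\hat x_t=M_{\rm tar}(s,Y_s^{\rm tar})-M_{\rm src}(s,Y_s^{\rm src})$. With dots for derivatives in $t$, (3) says that

$$
D_\tau=0,\qquad \dot D_t=\frac{2-t}{t(1-t)}D_t-\frac2t\,\Delta\hat x_t.
$$

We have $\dot w_t/w_t=-(2-t)/(t(1-t))$ and $\dot\rho_t=-2w_t/t$. The differential equation is therefore equivalent to $\frac{d}{dt}(w_tD_t)=\dot\rho_t\,\Delta\hat x_t$, that is, to $\frac{d}{ds}(Y_s^{\rm tar}-Y_s^{\rm src})=\Delta\hat x_t$. Its integral form with initial value zero is (5). ∎

### A.2 The residual forgets the prompt

*Proof of Lemma 2.* By conditioning, we may take $Y_0$ to be deterministic. Then $X\sim q^c_{0,Y_0}$ is integrable and independent of $B$. Let $\delta_r=X-M_c(r,Y_r)$ be the prediction error. For $\theta\ge0$, define the path

$$
H_s^\theta=Y_0+B_s+\int_0^{s\wedge\theta}\delta_r\,dr
=\Psi_c(Y)_{s\wedge\theta}+B_s-B_{s\wedge\theta}.
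\tag{7}
$$

Thus $H^0=Y_0+B$, while $H^T=\Psi_c(Y)$ on $[0,T]$.

**Step 1: the velocity has conditional mean zero.** Fix $\theta>0$. As a function of $x$, the likelihood of $Y_\theta$ given $X=x$ is proportional to $e^{(Y_\theta-Y_0)\cdot x-\theta|x|^2/2}$. Bayes' rule and (4) give $\mathbb E[X\mid Y_\theta]=M_c(\theta,Y_\theta)$.

The Gaussian process $\beta_r=B_r-\frac{r\wedge\theta}{\theta}B_\theta$ is uncorrelated with $B_\theta$, so it is independent of $(X,Y_\theta)$. Hence $\mathbb E[\delta_\theta\mid Y_\theta,\beta]=0$. Also,

$$
Y_r=Y_0+\tfrac r\theta(Y_\theta-Y_0)+\beta_r\quad(r\le\theta),
\qquad B_r-B_\theta=\beta_r\quad(r\ge\theta).
$$

By the second form in (7), the whole path $H^\theta$ is a function of $(Y_\theta,\beta)$. Therefore

$$
\mathbb E[\delta_\theta\mid H^\theta]=0.
\tag{8}
$$

**Step 2: the law does not move.** Fix times $s_1,\dots,s_n\in[0,T]$ and vectors $\xi_1,\dots,\xi_n\in\mathbb R^d$, and set $A_\theta=\sum_j\xi_j\cdot H^\theta_{s_j}$. By the first form in (7), $A_\theta$ is continuous and piecewise $C^1$ in $\theta$, with derivative $\sum_{j:\,s_j>\theta}\xi_j\cdot\delta_\theta$. The fundamental theorem of calculus and (8) give

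$$
\mathbb E\,e^{iA_T}-\mathbb E\,e^{iA_0}
=i\sum_j\int_0^{s_j}\xi_j\cdot\mathbb E\big[\delta_\theta\,e^{iA_\theta}\big]\,d\theta=0.
\tag{9}
$$

Fubini's theorem applies because $\mathbb E|\delta_\theta|\le2\,\mathbb E|X|$. The continuous processes $\Psi_c(Y)$ and $Y_0+B$ thus have the same finite-dimensional characteristic functions, and hence the same law. ∎

## B. Proof of Proposition 1

### B.1 The output law

*Proof of (i).* The map $\Psi=\Psi_{\rm tar}$ is continuous because $M_{\rm tar}$ is. It is also injective. Indeed, suppose that $\Psi(y)=\Psi(y')$. On $[0,T]$, both paths stay in a ball on which the smooth maps $M_{\rm tar}(r,\cdot)$, $r\le T$, have a common Lipschitz constant $\Lambda$. Then $|y_s-y'_s|\le\Lambda\int_0^s|y_r-y'_r|\,dr$, and Grönwall's inequality gives $y=y'$.

Take a $\mathrm{tar}$-path $\tilde Y_s=\tilde Y_0+s\tilde X+\tilde B_s$ with $\tilde Y_0\overset{d}{=}Y_0^{\rm src}$. Applying Lemma 2 to both $Y^{\rm src}$ and $\tilde Y$ gives

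$$
\Psi_{\rm src}(Y^{\rm src})\overset{d}{=}\Psi(\tilde Y).
$$

Let $K$ be a countable union of compact sets that contains $\tilde Y$ almost surely. On a compact set, a continuous injection is a homeomorphism onto its image. So $\Psi(K)$ is Borel, $\Psi^{-1}$ is measurable on it, and $\Psi_{\rm src}(Y^{\rm src})\in\Psi(K)$ almost surely. Thus (5) almost surely has the unique solution

$$
Y^{\rm tar}=\Psi^{-1}\big(\Psi_{\rm src}(Y^{\rm src})\big)\overset{d}{=}\tilde Y.
$$

The law of large numbers $\tilde B_s/s\to0$ gives $\tilde Y_s/s\to\tilde X$ almost surely as $s\to\infty$. Since $Z_t^{\rm tar}=(1-t)Y_s^{\rm tar}/(s+\rho_\tau)$, the limit $X^{\rm tar}$ exists almost surely, and $(Y_0^{\rm tar},X^{\rm tar})\overset{d}{=}(\tilde Y_0,\tilde X)$. Finally, $Y_0^{\rm tar}=w_\tau Z_\tau^{\rm src}$, so

$$
\mathrm{Law}(X^{\rm tar}\mid Z_\tau^{\rm src})=q^{\rm tar}_{0,\,w_\tau Z_\tau^{\rm src}}=p_{\rm tar}(\,\cdot\mid z_\tau=Z_\tau^{\rm src}).\qquad∎
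$$

### B.2 Reachability

*Proof of (ii).* Let $(C,X)$ be a labelled sample from the mixture, and let $Z$ be a forward path from $X$ whose noise is independent of $(C,X)$. Put

$$
\eta_\tau(z)=\int p_{\rm tar}(C=1\mid x)\,p_{\rm tar}(dx\mid z_\tau=z),
\qquad \hat C_\tau=\eta_\tau(Z_\tau)=\mathbb E[C\mid Z_\tau].
$$

By (i), $P_{\rm reach}(\tau)=\mathbb E\,\eta_\tau(Z_\tau^{\rm src})$.

**Monotonicity.** The law of $Z_\tau^{\rm src}$ is that of $Z_\tau$ given $C=0$. Hence

$$
\pi_{\rm old}P_{\rm reach}(\tau)
=\mathbb E\big[(1-C)\hat C_\tau\big]
=\mathbb E\big[(1-\hat C_\tau)\hat C_\tau\big]
=\mathbb E\big[(C-\hat C_\tau)^2\big].
\tag{10}
$$

For $\tau'<\tau$, the transition (2) obtains $Z_\tau$ from $Z_{\tau'}$ and independent noise. So $\hat C_{\tau'}=\mathbb E[C\mid Z_{\tau'},Z_\tau]$, and its mean squared error is at most that of $\hat C_\tau$. By (10), $P_{\rm reach}(\tau')\le P_{\rm reach}(\tau)$.

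**The limit.** As $\tau\uparrow1$, each density $p_{c,\tau}(z)=\int\mathcal N(z;(1-\tau)x,\tau^2I)\,p_c(dx)$ tends to $\mathcal N(z;0,I)$ by bounded convergence. Densities that converge pointwise to a density converge in $L^1$ (Scheffé's lemma). Since $0\le\eta_\tau\le1$,

$$
|P_{\rm reach}(\tau)-\pi_{\rm new}|
=\Big|\int\eta_\tau\,(p_{{\rm src},\tau}-p_{{\rm tar},\tau})\,dz\Big|
\le\|p_{{\rm src},\tau}-p_{{\rm tar},\tau}\|_1\to0.
$$

**Gaussian components.** This is the usual log-odds computation, also made in [1]. Let $V=(1-\tau)^2\Sigma+\tau^2I$ and $v=(1-\tau)V^{-1/2}m$, so that $|v|^2=\lambda$. In the coordinate $g=V^{-1/2}(z-(1-\tau)m_{\rm old})$, the two noised components are $\mathcal N(0,I)$ and $\mathcal N(v,I)$. Bayes' rule gives $\eta_\tau(z)=\mathrm{sig}(\ell+v\cdot g-\lambda/2)$. At $z=Z_\tau^{\rm src}$ we have $v\cdot g\sim\mathcal N(0,\lambda)$, which proves (6). ∎
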